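# Sparse Inverse Cholesky Approximation of Separable Matérn Covariances at Random Sites: Lower Bounds and Sharp Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a complete grid, the product exponential covariance has an exactly sparse inverse Cholesky factor. We show that for noise-free observations at random sites, no ordering and no choice of conditioning sets recovers this sparsity, even approximately. Take $n$ independent uniform sites in $[0,1]^K$, $K\ge2$, and let the conditioning-set size satisfy $m\to\infty$ and $m=n^{o(1)}$. Up to factors $n^{o(1)}$, the mean squared prediction error is $n^{-1}$ using all sites, $n^{-1/K}$ using the $m$ nearest sites, and $n^{-2/(K+1)}$ using the best $m$ sites. The best Vecchia approximation has expected Kullback–Leibler divergence $\big(\frac{K-1}{2K+2}+o(1)\big)n\log n$. The underlying lower bound is proved for all separable Matérn covariances and also covers Latin hypercube designs and sparse preconditioners. For independent uniform sites and smoothness parameters below one, its exponent is attained if there are two modes, or if all modes have the same ratio of dimension to smoothness. In that two-mode setting, sparse prediction reaches the exponent of exact kriging if and only if one ratio is at least twice the other. We also treat missing data. Suppose the product exponential covariance is observed at a random fraction $q$ of a square planar grid, and let $\Gamma=\min\{1/q,n^{1/3}\}$. Then the optimal expected divergence per observation is $(\frac12+o(1))\log\Gamma$ when $\Gamma,m\to\infty$ and $m=\Gamma^{o(1)}$.

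## 1 Introduction

### 1.1 Separable Covariances Without a Complete Grid

Two kinds of structure are widely used to make Gaussian processes scalable. A separable covariance on a complete grid gives a Kronecker product. A sparse inverse Cholesky (SIC), or Vecchia, approximation conditions each observation on only a few others (Vecchia, 1988; Datta et al., 2016; Katzfuss and Guinness, 2021).

Zhan and Katzfuss (2026) combine the two in the Kronecker-structured SIC (KSIC) framework. In their experiments, products of mode-wise conditioning sets are more accurate than equally many nearest neighbors in the product space. They propose missing data as a direction for extending the method. This raises the question of how much of the advantage belongs to the covariance and how much to the grid. The question matters in three settings.

*First, in computer experiments*, a product of one-dimensional correlation functions is a standard prior. The inputs typically form a Latin hypercube rather than a grid (Sacks et al., 1989).

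*Second, in spatio-temporal statistics*, separable models are applied to observations scattered in both space and time.

*Third, in multi-way data analysis*, arrays are often incomplete. Deleting entries preserves the covariance function but destroys the Kronecker product.

In each setting, one would like to know whether good small conditioning sets exist at all, before asking how to find them.

### 1.2 Limitations of Existing Theory

The main accuracy guarantee for SIC rests on the *screening effect*. For Green's functions of elliptic boundary-value problems at homogeneously spaced sites in dimension $d$, conditioning sets of size $\mathcal O(\log^d(n/\epsilon))$ give Kullback–Leibler (KL) divergence at most $\epsilon$ (Schäfer et al., 2021). Product kernels are outside this class.

The closest earlier result is due to Stein (2011). He shows that screening fails for the product exponential kernel: in a configuration forming a thin rectangle, two distant observations improve a prediction by a constant factor. This example exposes a weakness of nearest neighbors, but it leaves open whether other small conditioning sets suffice.

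Much work accordingly concerns *better conditioning sets*. Proposals include distant sites (Stein et al., 2004), better orderings (Guinness, 2018), correlation distances (Kang and Katzfuss, 2023), and greedy conditional selection (Gramacy and Apley, 2015; Huan et al., 2025). A partial pivoted Cholesky factorization combined with a Vecchia approximation of its residual is also a Vecchia approximation (Kaminetz and Webber, 2026). These works do not bound from below the error of the best pattern for a product kernel at random sites.

A third line of work exploits *product structure directly*. It uses specially structured incomplete grids (Plumlee, 2014; Højlund et al., 2026) or embeds the data in a complete grid (Dama and Nair, 2026). It does not address the sparsity available on an unstructured set of observed sites.

### 1.3 Optimal Sparsity at Random Sites

We optimize over all orderings and all conditioning sets, with full knowledge of the covariance and the sites. There are three contributions.

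1. **A lower bound for every sparsity pattern.** For separable Matérn covariances of any smoothness, and random designs that include independent and Latin hypercube samples, we bound the prediction error and the KL divergence from below. For the product exponential kernel in the plane, an expected divergence of $o(n\log n)$ already requires $n^{1/5-o(1)}$ conditioning sites per observation.

2. **Sharp exponents.** For independent uniform sites and smoothness parameters below one, we construct conditioning sets that attain the exponent of the lower bound. The construction covers any two modes, and any number of modes with a common ratio of dimension to smoothness. In these cases it improves on nearest neighbors by a power of $n$.

3. **The cost of missing data.** For randomly incomplete grids whose modes have equal dimension, smoothness and size, we prove a lower bound that is uniform in the grid size. For two modes with smoothness below one, its leading constant is exact.

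Section 2 introduces the models and the SIC approximation. Section 3 states and discusses the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Preliminaries and Background

### 2.1 Separable Matérn Models and Random Designs

There are $K\ge2$ modes. A location is $x=(x_1,\dots,x_K)$ with $x_k\in[0,1)^{d_k}$, and $|\cdot|$ is the maximum norm within a mode. We observe without noise a mean-zero Gaussian process with

$$\operatorname{Cov}(Z(x),Z(y))=\prod_{k=1}^K\mathcal C_k(x_k-y_k).$$

Here $\mathcal C_k$ is a Matérn correlation function with smoothness $\nu_k>0$ and a fixed range. Put

$$D_k=\frac{d_k}{2\nu_k},$$

and label the modes so that $D_1\ge\dots\ge D_K$. The *product exponential kernel* is the case $d_k=1$, $\nu_k=1/2$, for which every $D_k=1$. Our results are governed by

$$\lambda=\max_{1\le j\le K}\lambda_j,\qquad \lambda_j=\tfrac12(D_1+\dots+D_{j-1})+D_j. \tag{1}$$

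For two modes, $\lambda=\max\{D_1,\,D_1/2+D_2\}$. If all $D_k$ equal $D$, then $\lambda=(K+1)D/2$.

The sites $x^1,\dots,x^n$ are random and independent of $Z$. We consider two types of design.

**Assumption 1 (Scattered design).** *The sites are exchangeable. There is a constant $C_0$ such that, for each $t\le n$, the vector $(x^1,\dots,x^t)$ has a Lebesgue density bounded by $C_0^t$.*

**Assumption 2 (Incomplete grid).** *All modes have $d_k=d$ and $\nu_k=\nu$, so that $D_k=D$. Each mode carries the grid $\{0,1/g,\dots,(g-1)/g\}^d$ with $N=g^d$ points. The sites are a uniform sample without replacement of size $n=qp$ from the $p=N^K$ points of the product grid.*

Assumption 1 holds for independent sites with a common bounded density. It also holds for random Latin hypercube samples, because $n^t/\{n(n-1)\cdots(n-t+1)\}\le e^t$.

Write $\pi=\bigotimes_k\pi_k$ for the uniform distribution on the cube under Assumption 1, and on the grid under Assumption 2. In both cases any $t$ sites have density at most $C_0^t$ with respect to $\pi^{\otimes t}$. For the grid, the same inequality gives $C_0=e$.

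Variances are conditional on the sites, while $\mathbb P$ and $\mathbb E$ refer to the design. The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the covariance function and $C_0$.

### 2.2 Sparse Inverse Cholesky (SIC) Approximation

Let $\mathbf\Sigma$ be the covariance matrix of $Z_i=Z(x^i)$, $i\le n$. An SIC pattern consists of an ordering and, for each $i$, a set $\mathbf s_i$ of sites preceding $i$. It specifies the off-diagonal support of a triangular factor $\mathbf L$. Minimizing over the entries of $\mathbf L$ gives

$$2\min_{\mathbf L}\mathrm{KL}\big(\mathcal N(\mathbf 0,\mathbf\Sigma)\,\|\,\mathcal N(\mathbf 0,(\mathbf L\mathbf L^\top)^{-1})\big)=\sum_{i=1}^n\log\operatorname{Var}(Z_i\mid Z_{\mathbf s_i})-\log\det\mathbf\Sigma. \tag{2}$$

See Schäfer et al. (2021, Theorem 2.1) and Huan et al. (2025, equation (2.12)).

For an integer $m\ge1$, we study three quantities.

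- $\mathrm{KL}_m$ is the smallest KL divergence over all orderings and all patterns with $\sum_i|\mathbf s_i|\le nm$.
- $v_m(i)$ is the smallest conditional variance of $Z_i$ given at most $m$ other observations. We set $v_0(i)=1$ and $v_*(i)=v_{n-1}(i)$, and omit the argument when $i=1$.
- $\kappa_m$ is the infimum of the ratio of the largest to the smallest eigenvalue of $\mathbf\Omega\mathbf\Sigma$, over positive definite $\mathbf\Omega$ with at most $nm$ nonzero off-diagonal entries.

Exact kriging and nearest-neighbor kriging serve as benchmarks.

**Proposition 1.** *For independent uniform sites, $v_*=n^{-1/D_1+o_P(1)}$. If also $\nu_k<1$ for all $k$ and $m=n^{o(1)}$, then the conditional variance of $Z_1$ given the $m$ observations most correlated with it is $n^{-1/(D_1+\dots+D_K)+o_P(1)}$.*

The first exponent is the familiar rate for mixed smoothness (Ritter, 2000; see Krieg and Ullrich, 2021, for random sampling). We include a short proof of both statements in the form needed here.

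## 3 Optimal SIC Approximation of Separable Covariances

Subsection 3.1 gives the lower bound, Subsection 3.2 the matching construction, and Subsection 3.3 the results for incomplete grids.

### 3.1 A Lower Bound for All Orderings and Conditioning Sets

**Theorem 1 (Lower Bound).** *Let Assumption 1 hold, let the $\nu_k>0$ be arbitrary, and put $\beta=1+(K-1)/\lambda$. For all sufficiently large $n$:*

*(a) With probability at least $1-1/\log n$, simultaneously for all $m\ge1$,*
$$v_m\ge n^{-1/\lambda}\,m^{-\beta}(\log n)^{-C}.$$

*(b) For every $m\ge1$,*
$$\min\Big\{\frac2n\,\mathbb E\,\mathrm{KL}_m,\ \mathbb E\log\kappa_m\Big\}\ge\Big(\frac1{D_1}-\frac1\lambda\Big)\log n-\beta\log m-C\log\log n.$$

Part (b) is informative when $\lambda>D_1$. This holds whenever $D_2>D_1/2$, and in particular for every product of one-dimensional Matérn kernels of equal smoothness. In these cases the error per observation diverges for every choice of polylogarithmic conditioning sets. The bound on $\kappa_m$ extends the obstruction to sparse approximate inverses whose Cholesky factors need not be sparse.

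For the product exponential kernel, $\mathbb E\,\mathrm{KL}_m=o(n\log n)$ requires

$$m\ge n^{(K-1)/(3K-1)-o(1)}.$$

On a complete grid, the same kernel has $\mathrm{KL}_m=0$ with $m=2^K-1$, since its inverse Cholesky factor is a Kronecker product of bidiagonal matrices.

The mechanism is easiest to see for this kernel in the plane. A prediction error is a signed combination of observations. If its variance is much smaller than $V$, its weights must nearly cancel on rectangles of area $V$, whatever their aspect ratio. Sites with substantial weight therefore need partners in rectangles of every shape, and so do those partners. The proof extracts a connected set of $t$ sites whose coordinates agree so closely that the event costs about $V^{3t/2}$ in probability. There are about $n^t$ candidate sets, which forces $V\gtrsim n^{-2/3}$.

The requirement that no rectangle contain a lone site parallels the stopping sets of coding theory (Di et al., 2002). Here one must also handle arbitrary real weights and approximate cancellation.

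### 3.2 Conditioning Sets That Attain the Bound

**Theorem 2 (Sharp Exponent).** *Let the sites be independent and uniform, and let $\nu_k<1$ for all $k$. Suppose that $K=2$ or that $D_1=\dots=D_K$. For each $\epsilon>0$ there is an integer $M$, independent of $n$, with the following property. With probability tending to one, for every location $x$ there are at most $M$ sites from which $Z(x)$ can be predicted with mean squared error at most $n^{-1/\lambda+\epsilon}$.*

*Consequently, if $m\to\infty$ and $m=n^{o(1)}$, then*
$$v_m=n^{-1/\lambda+o_P(1)},\qquad \mathbb E\,\mathrm{KL}_m=\frac12\Big(\frac1{D_1}-\frac1\lambda+o(1)\Big)n\log n.$$

The table lists the resulting prediction errors, up to factors $n^{o(1)}$.

| Covariance | Most correlated $m$ sites | Best $m$ sites | All sites |
|---|---|---|---|
| Product exponential in the plane | $n^{-1/2}$ | $n^{-2/3}$ | $n^{-1}$ |
| Product exponential in dimension $K$ | $n^{-1/K}$ | $n^{-2/(K+1)}$ | $n^{-1}$ |
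| Exponential in planar space × exponential in time | $n^{-1/3}$ | $n^{-1/2}$ | $n^{-1/2}$ |

For the product exponential kernel, the exponent of exact kriging does not depend on $K$, and sparsity reintroduces the curse of dimensionality. In terms of KL divergence, treating the observations as independent costs $(\frac12+o(1))n\log n$ in expectation. The best pattern in Theorem 2 removes only the fraction $2/(K+1)$ of this cost.

For two modes, Theorem 2 shows a transition at $D_1=2D_2$. Below it, every pattern of subpolynomial size loses a power of $n$. At or above it, bounded conditioning sets come arbitrarily close to the exponent of exact kriging, although nearest neighbors do not. The space-time model in the last row of the table lies exactly at the transition.

The construction starts from a single site and repeatedly adds differences of two sites. Each difference corrects the prediction error at one finer scale in one mode, while leaving all earlier cancellations intact. The pairing is in the spirit of Wagner's (2002) generalized birthday algorithm, and the final variance bound uses the telescoping expansion of Smolyak (1963).

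### 3.3 Grids with Missing Entries

**Theorem 3 (Cost of Missing Data).** *Let Assumption 2 hold, and put*
$$\Gamma=\min\{1/q,\ n^{(K-1)/(K+1)}\}.$$

*(a) For every $\nu>0$, all sufficiently large $\Gamma$, and all $m\ge1$,*
$$\frac1n\,\mathbb E\,\mathrm{KL}_m\ge\frac\nu d\log\Gamma-C\log m-C\log\log\Gamma.$$

*(b) Suppose that $K=2$ and $\nu<1$. If $\Gamma\to\infty$, $m\to\infty$ and $m=\Gamma^{o(1)}$, then*
$$\frac1n\,\mathbb E\,\mathrm{KL}_m=\Big(\frac\nu d+o(1)\Big)\log\Gamma.$$

The constants in (a) do not depend on the grid size. The bound therefore applies to a fixed small observation rate on an arbitrarily large array.

In the setting of (b), the loss per observation grows like $(\nu/d)\log(1/q)$ until $q\approx n^{-1/3}$. Beyond that point it equals the loss for scattered sites, and the grid gives no advantage at leading order. Any missing-data version of KSIC that returns a sparse factor for the observed entries is subject to (a).

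## 4 Conclusions

For separable Matérn covariances with $\lambda>D_1$, accurate and very sparse inverse Cholesky factors exist only on special designs. At random sites the expected divergence is at least of order $n\log n$ for every pattern of subpolynomial size, however it is selected. In the cases covered by Theorem 2, the optimal exponent is given by (1) and is strictly better than that of nearest neighbors.

The results concern noise-free observations and approximations defined on the observed sites. They do not rule out methods based on latent grids or iterative solvers. Thus they support the latent-tensor route to missing data suggested by Zhan and Katzfuss (2026). They also do not imply that parameter estimates from a Vecchia likelihood are inconsistent.

Three sharp exponents remain undetermined: for $\nu_k\ge1$, for three or more modes with unequal $D_k$, and for $m$ equal to a fixed power of $n$. The constant $M$ from our construction grows quickly as $\epsilon\to0$, and we do not know whether greedy selection attains the exponent $1/\lambda$.

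## Appendix A: Proofs of Main Results

For a finitely supported signed measure $w$, write $w(f)=\sum_xw(x)f(x)$. Put

$$\bar v=n^{-1/D_1},\qquad A=\sum_k(2\nu_k+d_k).$$

Let $\Lambda=\log n$ under Assumption 1 and $\Lambda=\log\Gamma$ under Assumption 2. We assume throughout that $\Lambda$ is large.

### A.1 The Exact Model and Proof of Proposition 1

Tile $\prod_k\mathbb R^{d_k}$ by a lattice of half-open boxes $Q$, with side $r_k\le1$ in mode $k$ and an arbitrary shift. Let $0<\eta\le1/4$. The *core* of a tile is obtained by removing a fraction $\eta$ from each end of every side.

Let $\varphi_Q$ be a product of smooth one-dimensional cutoffs with values in $[0,1]$, supported in $Q$ and equal to one on the core. Choose the cutoffs in mode $k$ to have $i$-th derivatives of order $\mathcal O((\eta r_k)^{-i})$.

**Lemma 1.** *For every finitely supported $w$,*
$$\sum_Qw(\varphi_Q)^2\le C\eta^{-A}\Big(\prod_kr_k^{-2\nu_k}\Big)\operatorname{Var}w(Z).$$
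*In particular, if no point $y$ of a finite set $S$ satisfies $|y_k-x_k|<r_k$ for all $k$, then*
$$\operatorname{Var}(Z(x)\mid Z(y),y\in S)\ge c\prod_kr_k^{2\nu_k}. \tag{3}$$

*Proof.* First consider a single mode. Its reproducing kernel Hilbert space is the Sobolev space $H^\alpha(\mathbb R^d)$ with $\alpha=\nu+d/2$, up to equivalence of norms. Let $f=\sum_Qa_Q\varphi_Q$ and $i=\lceil\alpha\rceil$. Since the supports are disjoint,

$$\|f\|_{L^2}^2\le r^d\|a\|_2^2,\qquad\|f\|_{H^i}^2\le Cr^d(\eta r)^{-2i}\|a\|_2^2.$$

Hölder's inequality in the Fourier domain gives $\|f\|_{H^\alpha}^2\le C\eta^{-2\alpha}r^{-2\nu}\|a\|_2^2$.

The space $\mathcal H$ of the product kernel is the tensor product of the mode-wise spaces, and operator norms multiply under tensor products. Hence the map $a\mapsto\sum_Qa_Q\varphi_Q\in\mathcal H$ has squared norm at most $C\eta^{-A}\prod_kr_k^{-2\nu_k}$. The first claim follows from $w(f)^2\le\|f\|_{\mathcal H}^2\operatorname{Var}w(Z)$ with $a_Q=w(\varphi_Q)$.

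For (3), center a tile at $x$ and take $\eta=1/4$. If $w(Z)$ is the kriging error, then $w(\varphi_Q)=1$ for that tile. ∎

**Lemma 2.** *Under either assumption:*

*(a) $\mathbb P(v_*\le y\bar v)\le Cy^{D_1}$ for all $y>0$.*

*(b) $n\log\bar v-Cn\le n\,\mathbb E\log v_*\le\mathbb E\log\det\mathbf\Sigma\le n\log\bar v+Cn\log\Lambda$.*

*Proof.* (a) Let $y\le1$. We choose radii with $\prod_kr_k^{2\nu_k}=y\bar v$.

Under Assumption 1, take $r_k=1$ for $k\ge2$. The probability that another site lies in the box of (3) around $x^1$ is at most $Cnr_1^{d_1}=Cy^{D_1}$.

Under Assumption 2, take all $r_k$ equal to $r$. The box contains no other grid point if $r\le1/g$, and at most $Cpr^{dK}$ grid points otherwise. The probability is thus at most $Cqpr^{dK}=Cy^D$.

Now apply (3) and rescale $y$.

(b) The first inequality follows from (a). The determinant is the product of the successive conditional variances, so $\det\mathbf\Sigma\ge\prod_iv_*(i)$. This gives the second inequality.

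For the third, let $\mu_{k,1}\ge\mu_{k,2}\ge\cdots$ be the eigenvalues of $\mathcal C_k$ on $L^2(\pi_k)$. Kriging a Matérn process from a regular grid of spacing $h$ has mean squared error $\mathcal O(h^{2\nu_k})$, uniformly on the cube (Wu and Schaback, 1993). Hence $\mathcal C_k$ is a kernel of rank at most $i$ plus a positive semidefinite kernel of trace at most $Ci^{-1/D_k}$. It follows that $\sum_{l>i}\mu_{k,l}\le Ci^{-1/D_k}$, and therefore

$$\mu_{k,i}\le Ci^{-1-1/D_k}.$$

Write $\mathbf\Sigma=\mathbf\Phi\mathbf\Phi^\top$ using the Mercer expansion of the product kernel. Its eigenvalues $\mu_{\mathbf i}$ are the products of the $\mu_{k,i_k}$, and $\mathbb E\,\mathbf\Phi^\top\mathbf\Phi\preceq C_0n\operatorname{diag}(\mu_{\mathbf i})$. Apply concavity of $\log\det$ to finite truncations of the expansion and pass to the limit. For $t>0$ and $0<\gamma\le1$, this gives

$$n\log t+\mathbb E\log\det\mathbf\Sigma\le\mathbb E\log\det(\mathbf I+t\mathbf\Sigma)\le\sum_{\mathbf i}\log(1+C_0tn\mu_{\mathbf i})\le\frac{(C_0tn)^\gamma H}{\gamma},$$

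where $H=\prod_k\sum_i\mu_{k,i}^\gamma$. Choosing $(C_0tn)^\gamma=n/H$ yields

$$\frac1n\,\mathbb E\log\det\mathbf\Sigma\le\log(C_0n)-\frac1\gamma\log\frac nH+\frac1\gamma. \tag{4}$$

Put $\gamma_0=D_1/(1+D_1)$. With $\gamma=\gamma_0(1+1/\log n)$ we have $H\le C\log^Kn$, so (4) is at most $\log\bar v+C\log\log n$. This proves the claim whenever $\Lambda\asymp\log n$.

It remains to treat the grid with $\Lambda=\log(1/q)$. Take $\gamma=\gamma_0(1-1/\Lambda)$. Each mode has only $N$ eigenvalues, so

$$H\le C\Lambda^Kp^{1/\Lambda}=Ce\Lambda^Kn^{1/\Lambda}.$$

Then (4) is at most $\log\bar v+C\log\Lambda$. ∎

*Proof of Proposition 1.* By Lemma 2(a), the negative part of $\log(v_*/\bar v)$ has bounded mean. By Lemma 2(b), its positive part then has mean $\mathcal O(\log\log n)$. This proves the first claim.

When all $\nu_k<1$, one minus the correlation is comparable to $\max_k|x_k-y_k|^{2\nu_k}$. Let $S=\sum_kD_k$. For small $\epsilon>0$, put

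$$\delta=n^{-1/S+\epsilon},\qquad\delta'=n^{-1/S-\epsilon S/D_1}.$$

The number of other sites within distance $\delta$ of $x^1$, in this sense, is conditionally binomial with mean of order $n^{\epsilon S}\gg m$. So with probability tending to one, the $m$ selected sites lie within distance $C\delta$, and the conditional variance is at most $C\delta$.

The expected number of other sites within distance $C\delta$ that also satisfy $|y_1-x^1_1|^{2\nu_1}<\delta'$ is at most

$$Cn\delta^{S-D_1}(\delta')^{D_1}=Cn^{-\epsilon D_1}.$$

When there is no such site, (3) bounds the variance below by $c\delta'$. Let $\epsilon\to0$. ∎

### A.2 Proofs of Theorems 1 and 3(a)

Fix $j\in\{2,\dots,K\}$, scales $h_1,\dots,h_K\in(0,1]$, and a sufficiently small $\theta>0$. Define

$$\eta=\frac1{\log(1/\theta)},\qquad V=\theta\prod_{k=1}^Kh_k^{2\nu_k},\qquad r_k(s)=h_k\theta^{s/(2\nu_k)}\quad(0\le s\le1).$$

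For $k<j$ and $s\in[0,1]$, a box of *shape* $(k,s)$ has side $r_k(1-s)$ in mode $k$, side $r_j(s)$ in mode $j$, and side $h_l$ in every other mode $l$. For each shape, the product $\prod_lr_l^{2\nu_l}$ in Lemma 1 equals $V$. Call two points *adjacent* if some box of one of these shapes contains both.

The *rank* of a set of edges on a finite set $T$ is $|T|$ minus the number of connected components. This is the rank function of the graphic matroid, so it is monotone and submodular. Let $R_k(s;T)$ be the rank of $\{uv:|u_k-v_k|\le r_k(s)\}$, and put

$$F(T)=\sum_{k\le j}D_k\int_0^1R_k(s;T)\,ds.$$

The next lemma is deterministic. It shows that an accurate sparse predictor contains a set of sites with many nearly equal coordinates.

**Lemma 3.** *There are constants $c_1,C_1>0$ such that the following holds. Suppose that $w$ has at most $m+1$ atoms, $w(x)=1$, and $\operatorname{Var}w(Z)\le c_1\eta^{A+2}V/m$. Then the support of $w$ contains a set $T\ni x$, connected under adjacency, with*
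$$F(T)\ge(\lambda_j-C_1\eta)|T|-D_j. \tag{5}$$

*Proof.* **Part 1: Level sets.** For $0<\tau\le1$, let $T_\tau$ be the connected component of $x$ in $\{v:|w(v)|\ge\tau\}$. These sets are nested. Let $a(v)$ be the largest $\tau\le1$ with $v\in T_\tau$, or zero if there is none. Then $a(v)\le|w(v)|$, and

$$a(v)\ge\min\{a(u),|w(v)|\}\quad\text{whenever }u,v\text{ are adjacent}. \tag{6}$$

Put $W=\sum_va(v)=\int_0^1|T_\tau|\,d\tau$. Since $a(x)=1$, we have $W\ge1$.

**Part 2: Occupied tiles contain nearly two sites on average.** Fix a shape $(k,s)$ and tile the space by boxes of that shape. Under a uniformly random shift, each point falls outside the cores with probability at most $C\eta$. We can therefore fix a shift for which the points outside the cores have total $a$-weight at most $C\eta W$.

Put $e_Q=|w(\varphi_Q)|$. At most $2m$ tiles meet the support of $w$. For $c_1$ small, Lemma 1 and the Cauchy–Schwarz inequality give

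$$\sum_Qe_Q\le\eta\le\eta W.$$

Let $u$ maximize $a$ over the atoms in a tile $Q$. If $u$ lies in the core, then

$$\sum_{v\in Q\setminus\{u\}}|w(v)|\ge|w(u)|-e_Q\ge a(u)-e_Q.$$

All points of $Q$ are adjacent to $u$, so (6) gives

$$\sum_{v\in Q\setminus\{u\}}a(v)\ge\min\Big\{a(u),\sum_{v\in Q\setminus\{u\}}|w(v)|\Big\}\ge a(u)-e_Q.$$

Thus $\max_Qa\le\frac12\big(\sum_{v\in Q}a(v)+e_Q\big)$. The maxima attained outside the cores sum to at most $C\eta W$. Hence

$$\int_0^1\#\{Q:Q\cap T_\tau\ne\emptyset\}\,d\tau=\sum_Q\max_Qa\le(\tfrac12+C\eta)W.$$

Let $P_k(\tau)$ be the set of edges joining points of $T_\tau$ that lie in the same tile. Its rank is $|T_\tau|$ minus the number of tiles met by $T_\tau$. Therefore

$$\int_0^1\operatorname{rank}P_k(\tau)\,d\tau\ge(\tfrac12-C\eta)W. \tag{7}$$

**Part 3: Connectedness.** Fix $s$, and carry out Part 2 for each $k<j$. On $T_\tau$, define

$$E_j=\{uv:|u_j-v_j|\le r_j(s)\},\qquad E_k=\{uv:|u_k-v_k|\le r_k(1-s)\}\quad(k<j).$$

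An adjacent pair contained in a box of shape $(k,s')$ belongs to $E_j$ if $s'\ge s$, and to $E_k$ if $s'\le s$. Hence $E_1\cup\dots\cup E_j$ is connected and has rank $|T_\tau|-1$. Also $P_k(\tau)\subseteq E_k\cap E_j$.

Add $E_1,\dots,E_{j-1}$ to $E_j$ one at a time. Submodularity gives

$$|T_\tau|-1\le R_j(s;T_\tau)+\sum_{k<j}\big\{R_k(1-s;T_\tau)-\operatorname{rank}P_k(\tau)\big\}.$$

Each term in braces is nonnegative, and $D_k\ge D_j$ for $k<j$. Consequently

$$D_jR_j(s;T_\tau)+\sum_{k<j}D_kR_k(1-s;T_\tau)\ge D_j(|T_\tau|-1)+\sum_{k<j}D_k\operatorname{rank}P_k(\tau).$$

By (7), the integral of the right side over $\tau$ is at least $(\lambda_j-C_1\eta)W-D_j$. The left side does not depend on the chosen shifts. Integrating it also over $s$ gives

$$\int_0^1\big\{F(T_\tau)-(\lambda_j-C_1\eta)|T_\tau|+D_j\big\}\,d\tau\ge0.$$

So some $T_\tau$ satisfies (5). ∎

We next show that a random design rarely contains such a set.

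**Lemma 4.** *Let Assumption 1 hold, or let Assumption 2 hold with $r_k(1)\ge1/g$ for all $k$. There is a constant $C_2$ such that*
$$C_2\,n\,m^{j-1}\eta^{-j}\theta^{\lambda_j}\prod_{k\le j}h_k^{d_k}\le1 \tag{8}$$
*implies $\mathbb P(v_m\le c_1\eta^{A+2}V/m)\le\theta^{D_1/2}$.*

*Proof.* On this event, Lemma 3 gives a connected set $T\ni x^1$ of $t\le m+1$ sites satisfying (5). Since $\lambda_j-D_j\ge D_1/2>C_1\eta$, we have $t\ge2$.

For $k\le j$, take a minimum spanning tree $\mathcal T_k$ of $T$ with edge lengths $|u_k-v_k|$. By Kruskal's algorithm, it has exactly $R_k(s;T)$ edges of length at most $r_k(s)$. Because $T$ is connected under adjacency, all its edges have length at most $h_k$. Define

$$f_k(u,v)=\mathbf 1\{|u-v|\le h_k\}\Big(\frac{h_k}{\max\{|u-v|,r_k(1)\}}\Big)^{d_k}.$$

When $|u-v|\le h_k$, this equals $\theta^{-D_k\sigma}$, where $\sigma$ is the length of $\{s\in[0,1]:|u-v|\le r_k(s)\}$. Therefore

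$$\prod_{k\le j}\prod_{uv\in\mathcal T_k}f_k(u_k,v_k)=\theta^{-F(T)}\ge e^{-C_1t}\,\theta^{-\lambda_jt+D_j}. \tag{9}$$

Balls of radius $r\ge r_k(1)$ have $\pi_k$-measure at most $Cr^{d_k}$. Summing over the $\mathcal O(1/\eta)$ dyadic shells between $r_k(1)$ and $h_k$ gives

$$\sup_u\int f_k(u,v)\,\pi_k(dv)\le Ch_k^{d_k}/\eta.$$

Now fix $t$ indices and $j$ trees on them. Bound the joint density by $C_0^t$ and integrate out the leaves of each tree in turn. The left side of (9) then has mean at most

$$C_0^t\Big(C\eta^{-j}\prod_{k\le j}h_k^{d_k}\Big)^{t-1}.$$

There are at most $n^{t-1}/(t-1)!$ index sets containing $1$. By Cayley's formula there are $t^{j(t-2)}$ choices of trees. Moreover,

$$t^{j(t-2)}/(t-1)!\le e^t(2m)^{(j-1)(t-1)}.$$

Markov's inequality and a union bound now bound the probability by

$$\theta^{\lambda_j-D_j}\sum_{t\ge2}\Big(Cn\,m^{j-1}\eta^{-j}\theta^{\lambda_j}\prod_{k\le j}h_k^{d_k}\Big)^{t-1}.$$

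With $C_2=2C$, the sum is at most one. ∎

*Proof of Theorems 1 and 3(a).* For the scattered design, let $G=n^{1/D_1-1/\lambda}$ and let $\beta$ be as in Theorem 1. For the grid, let $G=\Gamma^{1/D}$ and $\beta=1+2K/D$.

If $\lambda=D_1$, then Theorem 1(a) follows from Lemma 2(a), and Theorem 1(b) is trivial. So assume $\lambda=\lambda_j$ with $j\ge2$. We claim that

$$\mathbb P\big(v_m<\bar v\,G\,m^{-\beta}\Lambda^{-C}\big)\le e^{-c\Lambda}\quad\text{whenever }m^\beta\le G. \tag{10}$$

Put $\Xi=m^{K-1}\Lambda^{K+1}$.

For the scattered design, take all $h_k=1$ and $\theta=(n\Xi)^{-1/\lambda}$. Then $1/\eta\asymp\Lambda$, so (8) holds for large $\Lambda$. Since $V=\theta$, Lemma 4 gives (10).

For the grid we have $j=K$. Put

$$\Theta=(\Gamma/\Xi)^{2/(K-1)},\qquad\theta=\Theta^{-1/D},\qquad h_k=h,\qquad h^{dK}=\frac{\Theta^{(K+1)/2}}{n\Xi}.$$

We check the hypotheses of Lemma 4.

- The condition $m^\beta\le G$ implies $m\le\Gamma^{1/(2K)}$. Hence $\Xi\le\Gamma^{2/3}$ and $1/\eta\asymp\Lambda$.
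- We have $h\le1$, because $\Theta^{(K+1)/2}\le\Gamma^{(K+1)/(K-1)}\le n$.
- We have $r_k(1)\ge1/g$, because $r_k(1)^{dK}=h^{dK}\Theta^{-K}=1/(n\Gamma)\ge1/p$.
- The left side of (8) equals $C_2\eta^{-K}\Lambda^{-K-1}$, which is at most one.

Finally, $V^D=h^{dK}/\Theta=\Gamma/(n\Xi^2)$. Lemma 4 again gives (10).

Let $\mathcal B$ be the union of the events in (10) over the $\mathcal O(\Lambda)$ admissible powers of two. Then $\mathbb P(\mathcal B)\le e^{-c\Lambda}$. Put $\xi=\max\{0,\log(\bar v/v_*)\}$. By Lemma 2(a), $\xi$ has an exponential tail.

Round $\max\{m,1\}$ up to a power of two. If that power is admissible and $\mathcal B$ does not occur, use (10). Otherwise use $v_m\ge v_*\ge\bar ve^{-\xi}$. In all cases, simultaneously for every $m\ge0$,

$$\log v_m\ge\log(\bar vG)-\beta\log(m+1)-C\log\Lambda-\xi-\mathbf 1_{\mathcal B}\log G. \tag{11}$$

This proves Theorem 1(a).

By exchangeability, (11) holds at each site, with its own $\xi$ and $\mathcal B$. Define

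$$\Delta_m=\min_{m_1+\dots+m_n\le nm}\ \sum_i\log v_{m_i}(i)-\log\det\mathbf\Sigma.$$

Sum (11) over the sites and use $\sum_i\log(m_i+1)\le n\log(2m)$. The last two terms of (11) have bounded mean. With Lemma 2(b), we obtain

$$\mathbb E\Delta_m\ge n(\log G-\beta\log m-C\log\Lambda).$$

By (2), $2\,\mathrm{KL}_m\ge\Delta_m$. This proves the KL bounds in both theorems.

It remains to bound $\kappa_m$. Let $\mathbf\Omega$ have $m_i$ off-diagonal nonzeros in column $i$, and scale it so that the largest eigenvalue of $\mathbf\Omega\mathbf\Sigma$ is one. Then $\mathbf\Omega\mathbf\Sigma\mathbf\Omega\preceq\mathbf\Omega$. The weights $\mathbf\Omega\mathbf e_i/\Omega_{ii}$ therefore define a prediction error for $Z_i$ with variance at most $1/\Omega_{ii}$.

By Hadamard's inequality, $\det\mathbf\Omega\le\prod_i\Omega_{ii}\le\prod_iv_{m_i}(i)^{-1}$. Hence $\det(\mathbf\Omega\mathbf\Sigma)\le e^{-\Delta_m}$, and the smallest eigenvalue is at most $e^{-\Delta_m/n}$. Thus $\log\kappa_m\ge\Delta_m/n$. ∎

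### A.3 Proofs of Theorems 2 and 3(b)

Fix an integer $J$ and let $B$ be large. In this subsection, constants may also depend on $J$.

In mode $k$, subdivide the cube repeatedly into $b_k=\lceil B^{1/(2\nu_k)}\rceil$ equal parts per side, down to depth $J$. The number of *cells* of depth $i$ is of order $B^{iD_k}$. A *box of order $\ell$* is a product of cells, one per mode, whose depths sum to at most $\ell$. A *leaf* is a product of cells of depth $J$.

A random set of leaves has *intensity $y$* if it contains the leaves hit by a Poisson($y$) number of independent uniform draws. An event is *overwhelming* if its failure probability decays faster than every power of $B$.

A set $Y$ of leaves is *$(\ell,M)$-spanning* if, for every leaf $x$, there is an integer-valued signed measure $\mu$ on $Y$ such that

$$\|\mu\|_1\le M,\qquad\mu(Q)=\delta_x(Q)\quad\text{for all boxes }Q\text{ of order }\ell.$$

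**Lemma 5.** *Suppose that $K\le2$ or that all $D_k$ are equal, where $\lambda=D_1$ if $K=1$. There is an $M=M(K,J)$ with the following property. For every $0\le\ell\le J$ and every fixed $c>0$, a random set $Y$ of intensity at least $cB^{\ell\lambda+1}$ is $(\ell,M)$-spanning with overwhelming probability.*

*Proof.* We use induction on $K$. For $K=1$, each cell of depth $\ell$ is missed with probability at most $e^{-c'B}$. A union bound gives the claim with $M=1$.

Let $K\ge2$. We move a vector $\mathbf t$ of depth limits from $(0,\dots,0)$ to $(\ell,\dots,\ell)$, raising one coordinate by one at each step. If $K=2$, raise $t_1$ all the way and then raise $t_2$. Otherwise raise the coordinates cyclically.

For each target leaf $x$, we maintain a residual $\rho=\delta_x-\mu$ that vanishes on all boxes of order $\ell$ with depths bounded by $\mathbf t$. Initially, $\mu$ is a unit mass at any element of $Y$, which is nonempty with overwhelming probability. Consider a step that raises $t_k$ from $i-1$ to $i$.

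**Part 1: Enough pairs exist.** A *fiber* is a product of cells of depth $t_l$ over the modes $l\ne k$. The number of fibers is

$$N_f\asymp B^{\sum_{l\ne k}D_lt_l}.$$

Distinguish one child of each mode-$k$ cell of depth $i-1$. For a cell $I$ of depth $i$, let $I^\circ$ be the distinguished child of its parent.

Fix $I\ne I^\circ$. Call a fiber $U$ *doubled* if $Y$ meets both $U\times I$ and $U\times I^\circ$. For the Poisson draws, these events are independent across fibers. Each has probability

$$(1-e^{-z})^2\ge1-\exp(-\min\{z,z^2\}/3),\qquad\text{where }z\ge c'B^{\ell\lambda+1-iD_k}/N_f.$$

The inequality follows from $z-\log(2-e^{-z})\ge z-1+e^{-z}\ge\min\{z,z^2\}/3$.

We can therefore couple $Y$ with an auxiliary random set $Y_I$ of leaves in the other $K-1$ modes, of intensity $N_f\min\{z,z^2\}/3$, such that every element of $Y_I$ lies in a doubled fiber.

Let $\lambda'$ be the exponent (1) of those $K-1$ modes. The intensity of $Y_I$ is at least $c''B^{(\ell-i)\lambda'+1}$ provided that

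$$\ell\lambda-iD_k\ge(\ell-i)\lambda',\qquad 2\ell\lambda-2iD_k-\sum_{l\ne k}D_lt_l\ge(\ell-i)\lambda'. \tag{12}$$

The first inequality holds because $\lambda\ge\max\{D_k,\lambda'\}$. For the second, there are three cases.

- If $K=2$ and $k=1$, then $t_2=0$. The left side is at least $2(\ell-i)D_1$, while $\lambda'=D_2$.
- If $K=2$ and $k=2$, then $t_1=\ell$. The left side is $\ell\max\{D_1,2D_2\}-2iD_2\ge(\ell-i)D_1$, while $\lambda'=D_1$.
- In the cyclic case, every $t_l\le i$. The left side is at least $(\ell-i)(K+1)D$, while $\lambda'=KD/2$.

By induction and a union bound, with overwhelming probability every $Y_I$ at every step is $(\ell-i,M')$-spanning, where $M'=M(K-1,J)$. We work on this event, which does not depend on the target $x$.

**Part 2: Correcting the residual.** Let $u$ be a leaf in the modes other than $k$, and take a measure on $Y_I$ that represents it to order $\ell-i$. Replace each of its unit masses by a difference $\delta_y-\delta_{y^\circ}$. Here $y\in Y\cap(U\times I)$ and $y^\circ\in Y\cap(U\times I^\circ)$, where $U$ is the fiber containing that mass. Call the result $\omega_{u,I}$. It is integer-valued and has norm at most $2M'$.

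Let $Q$ be a product of cells in the other modes with depths bounded by $\mathbf t$, so that $Q$ is a union of fibers. Let $I'$ be a mode-$k$ cell. If $I'$ has depth less than $i$, then $\omega_{u,I}(Q\times I')=0$, because $y$ and $y^\circ$ share a fiber and a parent. If $I'$ has depth $i$ and $Q$ has order $\ell-i$, then

$$\omega_{u,I}(Q\times I')=\delta_u(Q)\big(\mathbf 1\{I'=I\}-\mathbf 1\{I'=I^\circ\}\big).$$

Consider each atom of $\rho$ whose mode-$k$ component lies in a non-distinguished cell $I$, and let $u$ be its component in the other modes. Subtract from $\rho$ the weight of that atom times $\omega_{u,I}$.

The new residual still vanishes on all boxes treated earlier. It vanishes on $Q\times I$ for each non-distinguished $I$ by construction. It then also vanishes on $Q\times I^\circ$, since it vanishes on the product of $Q$ with the parent cell. This completes the step.

Each step multiplies $\|\rho\|_1$ by at most $1+2M'$, and there are at most $KJ$ steps. ∎

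*Proof of Theorem 2.* Take $B=n^{1/(J\lambda+1)}$. A Poisson($n/2$) variable exceeds $n$ with probability at most $e^{-cn}$. Apart from this event, the occupied leaves have intensity $n/2$. By Lemma 5, they are $(J,M)$-spanning with probability tending to one.

Choose one site in each occupied leaf. For every location $x$, we obtain $w=\delta_x-\mu$ with $\mu$ supported on at most $M$ sites, $\|w\|_1\le M+1$, and $w(Q)=0$ for every box of order $J$.

Let $\Phi_k$ be a feature map for $\mathcal C_k$. Since $\nu_k<1$,

$$\|\Phi_k(u)-\Phi_k(v)\|^2\le C|u-v|^{2\nu_k}.$$

Let $u^{[i]}$ be the center of the depth-$i$ cell containing $u$, and put $u^{[J+1]}=u$. Write $\Phi_k=\sum_{i=0}^{J+1}\Psi_{k,i}$, where

$$\Psi_{k,0}(u)=\Phi_k(u^{[0]}),\qquad\Psi_{k,i}(u)=\Phi_k(u^{[i]})-\Phi_k(u^{[i-1]}).$$

Then $\|\Psi_{k,i}(u)\|^2\le CB^{1-i}$, and

$$\operatorname{Var}w(Z)=\Big\|\sum_{i_1,\dots,i_K}\ \sum_yw(y)\bigotimes_k\Psi_{k,i_k}(y_k)\Big\|^2. \tag{13}$$

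If $\sum_ki_k\le J$, the tensor in (13) is constant on each box with depths $(i_1,\dots,i_K)$, so the inner sum vanishes. Bounding the remaining terms gives

$$\operatorname{Var}w(Z)\le CB^{K-J-1}=Cn^{-(J+1-K)/(J\lambda+1)}. \tag{14}$$

Taking $J$ large proves the first assertion. Together with Theorem 1(a), it gives the rate of $v_m$.

For the KL divergence, order the sites by index and condition site $i$ on its best $M$ predecessors. Every conditional variance is at most one. By the first assertion, applied to the first $i-1$ sites, the expected log variance is at most $-(1/\lambda-2\epsilon)\log i$ for large $i$.

Sum over $i$, and apply (2) and the lower bound in Lemma 2(b). This gives

$$2\,\mathbb E\,\mathrm{KL}_M\le(1/D_1-1/\lambda+2\epsilon)\,n\log n+\mathcal O(n).$$

Eventually $m\ge M$, and $\epsilon$ is arbitrary. Theorem 1(b) supplies the matching lower bound. ∎

*Proof of Theorem 3(b).* Here $\lambda=3D/2$, $p=N^2$ and $\Gamma=\min\{1/q,n^{1/3}\}$. We first show that for each $\epsilon>0$ there is an $M$ such that

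$$\mathbb E\log v_M\le\log\bar v+(1/D+\epsilon)\Lambda \tag{15}$$

for all sufficiently large $\Gamma$, uniformly in $N$ and $n$.

By exchangeability, take $x^n$ as the target. The first $n-1$ sites can be generated as the first $n-1$ distinct values in a sequence of independent uniform draws from the grid. Except with probability $Ce^{-cn}$, they contain the first Poisson($n/2$) draws. Fix a small $\delta>0$ and then a large $J$.

**Case 1: $n\le N^{3/2+\delta}$.** Then $\Lambda\ge(1/3-\delta)\log n$. Define $B$ by

$$B^{J\lambda+1}=\min\{n,N^{3/2}\}\ge n^{1-\delta}.$$

Since $B^{JD}=o(N)$, each depth-$J$ cell has $\pi_k$-measure at least $2^{-d}$ times its volume. The occupied leaves therefore have intensity at least $cn$.

Lemma 5 and (13) give $v_M\le CB^{1-J}$ with probability tending to one. Since always $v_M\le1$,

$$\mathbb E\log v_M\le-\Big(\frac2{3D}-\mathcal O(\delta+1/J)-o(1)\Big)\log n,$$

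where the constant in $\mathcal O(\cdot)$ depends only on $D$. For $\delta$ small and $J$ large, this proves (15).

**Case 2: $n>N^{3/2+\delta}$.** Then $\Gamma=1/q$ and $q^{-2-\delta}\le N$. Define $B_0$ by $B_0^{JD/2-1}=1/q$, and let $B_a=2^aB_0$ for integers $a\ge0$. For large $J$ we have $B_0^{JD}=o(N)$.

For $B=B_a$, put $b=\lceil B^{1/(2\nu)}\rceil$. If $b^J\le g$, which holds for $a=0$, assign to each grid point a subgrid that contains it and has $b^J$ consecutive points in every coordinate. Apply the subdivision to this subgrid, so that its leaves are single grid points. The observed leaves have intensity at least

$$\tfrac12qB^{2JD}\ge\tfrac12B^{J\lambda+1}.$$

By Lemma 5, each such subgrid fails to be $(J,M)$-spanning with probability at most $C/B$. This includes the Poisson coupling error, since $B\le n^C$. Given the first $n-1$ sites, the target is uniform on at least $p/2$ points. So its own subgrid also fails with probability at most $C/B$.

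On success, use (13) on the subgrid, where the expansion stops at depth $J$. Now

$$\|\Psi_{k,i}\|^2\le CN^{-1/D}B^{J+1-i}\qquad(1\le i\le J).$$

A term survives only if $i_1+i_2\ge J+1$, which forces $i_1,i_2\ge1$. Hence $v_M\le Cp^{-1/D}B^{J+1}$.

Let $a^*$ be the first $a$ at which the construction succeeds or $b^J>g$. In the latter event, $v_M\le1\le Cp^{-1/D}B_{a^*}^{2J}$. Thus in all cases

$$\log v_M\le-\frac1D\log p+(J+1)\log B_0+2J\,\mathbf 1\{a^*>0\}\log B_{a^*}+C.$$

Since $\mathbb P(a^*=a+1)\le C/B_a$, the third term has mean $o(1)$. The first term equals $\log\bar v-\Lambda/D$, and the second equals $2(J+1)\Lambda/(JD-2)$. For large $J$, this proves (15).

**Summation.** Condition each site $i$ on its best $M$ predecessors. The first $i$ sites form an incomplete grid with parameter

$$\Gamma_i=\min\{p/i,\ i^{1/3}\}\le\Gamma n/i.$$

When $\Gamma$ is large, so is $\Gamma_i$, except for boundedly many $i$. For those $i$, bound the variance by one. Apply (15) to the others and use $\sum_{i\le n}\log(n/i)\le n$. By (2) and Lemma 2(b),

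$$2\,\mathbb E\,\mathrm{KL}_M\le(1/D+\epsilon)\,n\Lambda+\mathcal O(n).$$

Since $1/(2D)=\nu/d$ and eventually $m\ge M$, this matches the lower bound in part (a). ∎
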